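# Sharp Finite-Difference Error Floors for Low-Rank Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank zeroth-order (ZO) optimizers estimate gradients from loss differences along perturbations $UV^\top$. For $\mathcal K$ blocks of shape $m\times n$, rank $r$, perturbation radius $\mu$, and an $L$-smooth loss, the convergence theorem for the LQZO optimizer has an error floor of order $L^2\mu^2\mathcal K^3m^3n^3r$. We show that the true order is $L^2\mu^2\mathcal Kmn\max\{r,\min\{m,n\}\}$. There are three main results: (1) This upper bound holds for the same algorithm under the same assumptions. (2) It is attained at every iteration on a strongly convex objective. (3) If loss differences carry errors of size $\delta$ in the fourth-moment sense, the best radius gives a floor of order $L\delta\sqrt{d\kappa}$, where $d=\mathcal Kmn$ and $\kappa=\max\{1,\min\{m,n\}/r\}$. No adaptive method based on rank-$r$ loss differences can lower this floor, whatever its query budget. We also extend the upper bound to lazy updates and clipping.

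## 1 Introduction

ZO optimizers fine-tune large models with forward passes alone [2]. QZO [3] applies them to the scales of a quantized model. LQZO, due to Wang et al. [1], replaces the dense perturbations of QZO by low-rank ones. Its guarantee [1, Thm. 4.4] has two terms that vanish under a suitable step size and budget, and a third term caused by the finite difference.

This third term is cubic in the number of parameters. It cannot simply be removed by taking $\mu\to0$, because numerical errors in a loss difference are divided by $\mu$. Its size therefore determines the accuracy that is attainable at a given evaluation precision.

We determine this term up to constants. Our contributions are as follows: (1) **A sharp convergence theorem**: We reduce the floor for all block shapes and all factor distributions allowed in [1]. For one $n\times n$ block and $r=1$, it falls from $n^6$ to $n^3$. (2) **A matching instance**: The new floor is attained with the factor distributions of LQZO, even under exact evaluations. The order $n^2$ known for dense Gaussian perturbations is thus false at low rank. (3) **Optimality among rank-$r$ methods**: Under inexact evaluations, learned subspaces, momentum, and adaptive radii cannot improve the worst-case floor of the basic estimator.

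## 2 Related Work

**Low-Rank Zeroth-Order Optimization.** LOZO [4] introduces the estimator with perturbations $UV^\top$ and lazy sampling, and proves convergence for orthogonal $V$ and a suitably chosen radius. Wang et al. [1] keep the dependence on the radius explicit. The bound for ZO-Act [5] has a floor that is cubic in the dimension of a fixed subspace. Such cubic terms go back to the classical analyses [6, 7]. Scalar clipping of ZO estimates is studied in [8]. The clipping bias in Prop. 4.8 has the form found for first-order methods in [9].

**Finite Differences and Inexact Evaluations.** Berahas et al. [10] bound the squared bias of dense Gaussian smoothing by $L^2\mu^2d$. They also obtain a squared gradient error of $O(L\delta d)$ for coordinate differences. Lower bounds that conceal a random direction behind evaluation errors were developed in [11, 12]. The closest result is by Pasechnyuk-Vilensky et al. [13, Thm. III.4, Prop. IV.3]. For well-conditioned strongly convex objectives, it corresponds to a floor of $L\delta\sqrt d$, up to a factor $\sqrt{\log T}$ for $T$ queries. Higher smoothness is treated in [14]. These lower bounds do not restrict the rank of the queries.

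**Our Contribution.** To our knowledge, neither the upper nor the lower bound for low-rank perturbations was known. We borrow the concealment argument from [11–13] and the use of concentration for central differences from [15]. The Cauchy–Schwarz bound on the bias is standard (see, e.g., [16, Prop. 12]), as are the resolvent identities we use. The new ingredients are a variance inequality for smooth odd functions of $UV^\top$ and a family of objectives whose large gradients barely affect any low-rank difference.

## 3 Rethinking the Finite-Difference Bias

With dense Gaussian perturbations, the mean of the estimator is an average of nearby gradients. This fact underlies the bound in [10], and it suggests a question:

*Does a low-rank estimator also average nearby gradients?*

It does not. For $n\ge2$, let $p(X)=\lambda_{\max}((X+X^\top)/2)$ on $\mathbb R^{n\times n}$. This function is 1-Lipschitz, so every average of its gradients has norm at most one. However, $p(uv^\top)=(u^\top v+\|u\|\|v\|)/2$, which gives

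$$\frac{p(\mu Z)-p(-\mu Z)}{2\mu}=\langle I/2,Z\rangle\qquad\text{for every rank-one }Z.$$

At the origin, rank-one central differences report a gradient of norm $\sqrt n/2$. We will see that the bias on smooth losses is amplified by a factor of this order, and by no more.

## 4 Methodology

### 4.1 Preliminaries

The parameters are $\boldsymbol\Delta=\{\Delta_k\}_{k=1}^{\mathcal K}$ with $\Delta_k\in\mathbb R^{m_k\times n_k}$. Norms and inner products are Frobenius unless marked otherwise. We minimize $f(\boldsymbol\Delta)=\mathbb E_{\mathcal B}\mathcal L(\boldsymbol\Delta;\mathcal B)$, where $f(\boldsymbol\Delta_0)-\inf f\le F_0$. Define

$$d_k=m_kn_k,\quad s_k=\min\{m_k,n_k\},\quad \kappa_k=\max\{1,s_k/r\},$$

$$d=\sum_kd_k,\qquad \kappa=\max_k\kappa_k,\qquad D=\sum_k\kappa_kd_k .$$

The LR-Q-SPSA method of [1] draws $\mathbf Z_t=\{U_kV_k^\top\}_k$, with $U_k\in\mathbb R^{m_k\times r}$ and $V_k\in\mathbb R^{n_k\times r}$, and updates

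$$g_t=\frac{\mathcal L(\boldsymbol\Delta_t+\mu\mathbf Z_t;\mathcal B_t)-\mathcal L(\boldsymbol\Delta_t-\mu\mathbf Z_t;\mathcal B_t)+e_t}{2\mu},\qquad \boldsymbol\Delta_{t+1}=\boldsymbol\Delta_t-\frac{\eta}{r}g_t\mathbf Z_t.\tag{1}$$

Here $e_t$ is an evaluation error, which is zero in [1]. The first three assumptions below are those of [1].

**Assumption 4.1 (Smoothness).** Each $\mathcal L(\cdot;\mathcal B)$ has an $L$-Lipschitz gradient.

**Assumption 4.2 (Stochastic Gradients).** Each mini-batch is independent of the history. At every point, $\mathbb E_{\mathcal B}\nabla\mathcal L=\nabla f$ and $\mathbb E_{\mathcal B}\|\nabla\mathcal L-\nabla f\|^2\le\sigma^2$.

**Assumption 4.3 (Factors).** The factors are redrawn at every step, independently of each other, the mini-batch, and the history. The entries of each factor are i.i.d. from a fixed symmetric law with variance one and sixth moment at most $\nu$.

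**Assumption 4.4 (Evaluation Errors).** The error $e_t$ may depend on everything drawn up to and including step $t$, and $\frac1T\sum_{t<T}\mathbb Ee_t^4\le\delta^4$.

Asm. 4.4 holds, for example, if each loss is evaluated to within $\delta/2$. As in [1], put $C_2=\max\{3,\max_k\mathbb E[U_k]_{11}^4\,\mathbb E[V_k]_{11}^4\}$. The symbol $\lesssim$ hides factors that depend only on $\nu$.

### 4.2 Convergence Analysis

**Theorem 4.5 (Convergence with the Sharp Floor).** *Under Asms. 4.1–4.4, let $0<\eta\le1/(4C_2Ld)$. There is a constant $C_\nu$, depending only on $\nu$, such that for all $\mu>0$ and $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\boldsymbol\Delta_t)\|^2\le\frac{4F_0}{\eta T}+4C_2L\eta d\sigma^2+C_\nu L^2\mu^2rD+\frac{2\delta^2}{\mu^2r}.\tag{2}$$

Let $m=\max_km_k$ and $n=\max_kn_k$. For $\delta=0$, the theorem replaces the factor $\mathcal K^3m^3n^3r$ of [1, Thm. 4.4] by

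$$rD=\sum_km_kn_k\max\{r,\min\{m_k,n_k\}\}.$$

The first term of (2) is the same as in [1], the second is smaller, and the range of step sizes is larger.

For $\delta>0$, choose $\mu^2=\delta/(Lr\sqrt D)$ and $\eta=\min\{1/(4C_2Ld),\sqrt{F_0/(Ld\sigma^2T)}\}$. Then

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\boldsymbol\Delta_t)\|^2\lesssim\frac{LdF_0}{T}+\sigma\sqrt{\frac{LdF_0}{T}}+L\delta\sqrt D.\tag{3}$$

### 4.3 Optimality of the Error Floor

The first lower bound uses exact evaluations. It covers both the Gaussian–Rademacher factors of LQZO and two Gaussian factors.

**Theorem 4.6 (Sharpness at a Fixed Radius).** *Under Asm. 4.3, let every $U_k$ be standard Gaussian. For all block shapes and all $r,L,\mu$, there is an $L$-smooth, $L/4$-strongly convex $f$ with the following property. If $\sigma=\delta=0$, $\boldsymbol\Delta_0=0$, and $0<\eta\le1/(4C_2Ld)$, then*

$$\mathbb E\|\nabla f(\boldsymbol\Delta_t)\|^2\ge10^{-6}L^2\mu^2rD\qquad\text{for every }t\ge0.$$

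The second lower bound concerns a much larger class. A *rank-$r$ method* is any randomized algorithm that adaptively chooses $T$ pairs $\mathbf Y_t,\mathbf Y_t'$ whose difference has rank at most $r$ in each block. It observes $\mathcal L(\mathbf Y_t;\mathcal B_t)-\mathcal L(\mathbf Y_t';\mathcal B_t)+e_t$ and finally returns an arbitrary point $\widehat{\boldsymbol\Delta}$. It may reuse mini-batches and has unlimited memory and computation.

**Theorem 4.7 (Lower Bound for All Rank-$r$ Methods).** *Fix the block shapes, $L,F_0,\delta>0$, $T\ge1$, and a rank-$r$ method. In each case below there is an $L$-smooth, $L/4$-strongly convex $f$ with $f(0)-\inf f\le F_0$ and $\sigma=0$ for which the claim holds.*

*(a) For some errors satisfying Asm. 4.4, with probability at least $1/2$,*

$$\|\nabla f(\widehat{\boldsymbol\Delta})\|^2\ge\frac L{40}\min\{F_0,\delta\sqrt D\}.$$

*(b) For some errors satisfying $|e_t|\le\delta$, the same inequality holds with probability at least $1/3$ after $\sqrt D$ is replaced by $\max\{\kappa,\sqrt{D/\log(12T)}\}$.*

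The initial point satisfies $\|\nabla f(\boldsymbol\Delta_0)\|^2\le2LF_0$. Hence (3) and part (a) identify the minimax floor under Asm. 4.4, as $T\to\infty$:

$$\Theta\big(L\min\{F_0,\delta\sqrt D\}\big).$$

### 4.4 Lazy Updates and Clipping

The practical optimizer [1, Alg. 1] uses Gaussian $U_k$, redraws the Rademacher factors $V_k$ only every $\tau$ steps, and clips $g_t$ to $[-C,C]$. The guarantee in [1] excludes these changes. We obtain the same floor for them, plus a clipping term.

**Proposition 4.8.** *Run this optimizer with constant applied step size $\eta$ under Asms. 4.1 and 4.2, with $|e_t|\le\delta$. Put*

$$\lambda=C/\sqrt r,\qquad\psi(x)=x\min\{x,\lambda\},\qquad\mathcal E=L^2\mu^2rD+\frac{\delta^2}{\mu^2r}+\frac{\sigma^4}{\lambda^2}.$$

*There is an absolute $c>0$ such that, if $\mathcal E\le c\lambda^2$ and $L\eta\tau d\le c$, then for $T=N\tau$,*

$$\frac1N\sum_{j=0}^{N-1}\mathbb E\,\psi(\|\nabla f(\boldsymbol\Delta_{j\tau})\|)\lesssim\frac{F_0}{\eta T}+L\eta\tau d\sigma^2+\mathcal E.$$

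All proofs are in App. A.

## 5 Implications

**Size of the improvement.** The attention scale matrices of OPT-6.7B in [1] are reshaped to $512\times256$ and use $r=2$. For $\mathcal K$ such blocks, the dimension factor in the floor falls from $2^{52}\mathcal K^3$ to $2^{25}\mathcal K$.

**Role of the rank.** The floor in [1] grows linearly with $r$. Under exact evaluations, the true order at a fixed $\mu$ does not depend on $r$ while $r\le\min_ks_k$. Under inexact evaluations, the optimal floor decreases as $r^{-1/2}$ over this range.

**Role of reshaping and sampling.** Reshaping $4096\times32$ blocks to $512\times256$ multiplies $D$ by eight when $r=2$. Replacing Gaussian $V_k$ by Rademacher $V_k$ changes the floor by at most a constant factor. The empirical gains reported for these two choices therefore do not come from a better worst-case order of the floor.

## 6 Conclusion

The error floor of the LQZO base estimator has order $L^2\mu^2rD$. Under inexact evaluations, the estimator attains the floor $L\delta\sqrt D$, which is optimal among rank-$r$ methods.

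**Limitations.** We do not claim that the terms of (3) that vanish with $T$ are optimal, nor the dependence on $\tau$ in Prop. 4.8. For uniformly bounded errors, the two bounds on the floor can differ by a factor of order $\sqrt{\log T}$. The errors in Thm. 4.7 may depend on both query points, although a fixed error function suffices against LQZO itself (Sec. A.5). All results are worst-case statements.

## A Proof

We use two inequalities from [17, Thms. 3.1 and 3.20].

- **Efron–Stein.** If $H$ is a square-integrable function of independent variables $\xi_\alpha$, and $H_\alpha$ does not depend on $\xi_\alpha$, then $\operatorname{Var}H\le\sum_\alpha\mathbb E(H-H_\alpha)^2$.
- **Gaussian Poincaré.** If $H$ is a $C^1$ function of a standard Gaussian vector, then $\operatorname{Var}H\le\mathbb E\|\nabla H\|^2$.

For a fixed $\mathbf G$ and any square-integrable scalar $\zeta$,

$$\mathbb E\|\mathbf Z\|^4\le C_2r^2d^2,\qquad\mathbb E[\langle\mathbf G,\mathbf Z\rangle^2\|\mathbf Z\|^2]\le C_2r^2d\|\mathbf G\|^2,\qquad\|\mathbb E[\zeta\mathbf Z]\|^2\le r\,\mathbb E\zeta^2.\tag{4}$$

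Indeed, each entry of $\mathbf Z$ has variance $r$ and fourth moment at most $C_2r+3r(r-1)\le C_2r^2$. Minkowski's inequality gives the first bound. Given two distinct entries, negating a suitable row of one factor negates exactly one of them, while preserving $\|\mathbf Z\|$ and the law of the factors. Distinct entries are therefore orthogonal, both with and without the weight $\|\mathbf Z\|^2$. Cauchy–Schwarz gives the second bound. Since $\mathbf Z$ has covariance $rI$, Cauchy–Schwarz applied to $\mathbb E[\zeta\langle\mathbf H,\mathbf Z\rangle]$ for unit $\mathbf H$ gives the third.

### A.1 Second Moment of the Finite-Difference Error

**Lemma A.1.** *Let $R$ be odd, with $\nabla R(0)=0$ and a 1-Lipschitz gradient. Under Asm. 4.3,*

$$\mathbb ER(\mathbf Z)^2\lesssim r^2D,\qquad\mathbb E[R(\mathbf Z)^2\|\mathbf Z\|^2]\lesssim r^3dD.$$

*Proof.* Asm. 4.3 is symmetric in the two factors, so we may transpose blocks and assume $m_k\ge n_k=s_k$. An *atom* of block $k$ is a pair $(u,v)$ of corresponding columns of $U_k$ and $V_k$.

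Let $\xi_\alpha$ enumerate the entries of all $U_k$. If $\xi_\alpha$ is entry $i$ of $u$, let $E_\alpha$ have $v^\top$ in row $i$ of block $k$ and zeros elsewhere. Then $\mathbf Z=\sum_\alpha\xi_\alpha E_\alpha$. Set

$$\mathbf Z^\alpha=\mathbf Z-\xi_\alpha E_\alpha,\qquad\omega=\sum_\alpha\|E_\alpha\|^2=\mathbb E_{\mathbf U}\|\mathbf Z\|^2,$$

$$w=rd+\|\mathbf Z\|^2+\omega,\qquad\Gamma=\sum_\alpha(R(\mathbf Z)-R(\mathbf Z^\alpha))^2.$$

We have $\mathbb Ew=3rd$. By (4) and Jensen's inequality, $\mathbb Ew^2\lesssim r^2d^2$.

**Reduction to increments.** Given $\mathbf V$, both $R(\mathbf Z)$ and $R(\mathbf Z)\|\mathbf Z\|$ are odd in $\mathbf U$ and so have mean zero. They are square-integrable because $|R(\mathbf Z)|\le\|\mathbf Z\|^2/2$. Efron–Stein gives $\mathbb E_{\mathbf U}R(\mathbf Z)^2\le\mathbb E_{\mathbf U}\Gamma$, and hence $\mathbb E_{\mathbf U}R(\mathbf Z^\alpha)^2\le4\mathbb E_{\mathbf U}\Gamma$. Moreover,

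$$\big|R(\mathbf Z)\|\mathbf Z\|-R(\mathbf Z^\alpha)\|\mathbf Z^\alpha\|\big|\le|R(\mathbf Z)-R(\mathbf Z^\alpha)|\,\|\mathbf Z\|+|R(\mathbf Z^\alpha)|\,|\xi_\alpha|\,\|E_\alpha\|.$$

A second application of Efron–Stein yields

$$\mathbb E_{\mathbf U}[R(\mathbf Z)^2\|\mathbf Z\|^2]\le2\mathbb E_{\mathbf U}[\Gamma\|\mathbf Z\|^2]+8\omega\,\mathbb E_{\mathbf U}\Gamma.$$

Both claims thus follow from $\mathbb E[\Gamma w]\lesssim r^3dD$.

**Removing one entry.** Let $w^\alpha=rd+\|\mathbf Z^\alpha\|^2+\omega$, which does not depend on $\xi_\alpha$. Since $\|E_\alpha\|^2\le\omega$, we have $w\le2(1+\xi_\alpha^2)w^\alpha$. Also $\mathbb E_{\xi_\alpha}w\ge w^\alpha$. Smoothness gives

$$|R(\mathbf Z)-R(\mathbf Z^\alpha)|\le|\xi_\alpha|\,|\langle\nabla R(\mathbf Z^\alpha),E_\alpha\rangle|+\tfrac12\xi_\alpha^2\|E_\alpha\|^2.$$

Integrating over $\xi_\alpha$ requires only its sixth moment. We obtain

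$$\begin{aligned}\mathbb E[(R(\mathbf Z)-R(\mathbf Z^\alpha))^2w]&\lesssim\mathbb E[(\langle\nabla R(\mathbf Z^\alpha),E_\alpha\rangle^2+\|E_\alpha\|^4)w^\alpha]\\&\le\mathbb E[(\langle\nabla R(\mathbf Z^\alpha),E_\alpha\rangle^2+\|E_\alpha\|^4)w]\\&\lesssim\mathbb E[(\langle\nabla R(\mathbf Z),E_\alpha\rangle^2+(1+\xi_\alpha^2)\|E_\alpha\|^4)w].\end{aligned}$$

The last step uses $\|\nabla R(\mathbf Z)-\nabla R(\mathbf Z^\alpha)\|\le|\xi_\alpha|\|E_\alpha\|$. Write $\nabla_k$ for the gradient in block $k$. Summing over entries gives

$$\mathbb E[\Gamma w]\lesssim\sum_k\sum_{(u,v)}\mathbb E\Big[\big(\|\nabla_kR(\mathbf Z)v\|^2+(m_k+\|u\|^2)\|v\|^4\big)w\Big].\tag{5}$$

**Removing one atom.** Fix an atom $(u,v)$ of block $k$. Put $x=\|u\|^2/m_k$ and $y=\|v\|^2/n_k$, so that $\mathbb Ex^3,\mathbb Ey^3\le\nu$. Let $\mathbf Z^\circ$ and $w^\circ$ be the values of $\mathbf Z$ and $w$ when $u$ and $v$ are set to zero, and let $A=\nabla_kR(\mathbf Z^\circ)$. The pair $(A,w^\circ)$ is independent of $(u,v)$. Since $w^\circ\ge d_k$,

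$$w\le2(1+x)(1+y)w^\circ,\qquad\mathbb E_{u,v}w\ge w^\circ,\qquad\|\nabla_kR(\mathbf Z)-A\|^2\le d_kxy.$$

The cross terms in $\mathbb E_v[\|Av\|^2(1+y)]$ vanish by symmetry, so this expectation is $\lesssim\|A\|^2$. Up to a constant, the summand in (5) is therefore at most

$$\mathbb E\big[(\|Av\|^2+d_ks_k(1+x)y^2)(1+x)(1+y)w^\circ\big]\lesssim\mathbb E[\|A\|^2w^\circ]+rd\,d_ks_k.$$

The same three relations give

$$\mathbb E[\|A\|^2w^\circ]\le\mathbb E[\|A\|^2w]\lesssim\mathbb E[\|\nabla_kR(\mathbf Z)\|^2w]+rd\,d_k.$$

Each block has $r$ atoms, and $\sum_k\|\nabla_kR(\mathbf Z)\|^2\le\|\mathbf Z\|^2\le w$. Hence

$$\mathbb E[\Gamma w]\lesssim r\,\mathbb Ew^2+r^2d\sum_kd_ks_k\lesssim r^3dD,$$

because $d\le D$ and $\sum_kd_ks_k\le rD$. ∎

### A.2 Convergence with the Sharp Floor

*Proof of Thm. 4.5.* Let $\mathbf G_t=\nabla\mathcal L(\boldsymbol\Delta_t;\mathcal B_t)$ and

$$R_t(\mathbf Z)=\frac{\mathcal L(\boldsymbol\Delta_t+\mu\mathbf Z;\mathcal B_t)-\mathcal L(\boldsymbol\Delta_t-\mu\mathbf Z;\mathcal B_t)}{2\mu}-\langle\mathbf G_t,\mathbf Z\rangle.$$

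Given the history and $\mathcal B_t$, Lemma A.1 applies to $R_t/(L\mu)$. Write $g_t=\langle\mathbf G_t,\mathbf Z_t\rangle+\zeta_t$, where $\zeta_t=R_t(\mathbf Z_t)+e_t/(2\mu)$.

Let $\mathbb E_t$ condition on the history before step $t$. Then $\mathbb E_t[g_t\mathbf Z_t/r]=\nabla f(\boldsymbol\Delta_t)+\mathbf b_t$, and (4) gives

$$\|\mathbf b_t\|^2\le\frac{\mathbb E_t\zeta_t^2}r,\qquad\mathbb E_t\Big\|\frac{g_t\mathbf Z_t}r\Big\|^2\le2C_2d(\|\nabla f(\boldsymbol\Delta_t)\|^2+\sigma^2)+\frac{2\mathbb E_t[\zeta_t^2\|\mathbf Z_t\|^2]}{r^2}.$$

Use smoothness of $f$, the inequality $2|\langle\nabla f,\mathbf b_t\rangle|\le\|\nabla f\|^2+\|\mathbf b_t\|^2$, and $L\eta\le1/(4C_2d)$. This yields

$$\begin{aligned}\mathbb E\|\nabla f(\boldsymbol\Delta_t)\|^2\le{}&\frac4\eta\mathbb E[f(\boldsymbol\Delta_t)-f(\boldsymbol\Delta_{t+1})]+4C_2L\eta d\sigma^2\\&+\frac{2\mathbb E\zeta_t^2}r+\frac{\mathbb E[\zeta_t^2\|\mathbf Z_t\|^2]}{C_2r^2d}.\end{aligned}$$

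Average over $t$ and use $\zeta_t^2\le2R_t^2+e_t^2/(2\mu^2)$. By Lemma A.1, the terms containing $R_t$ contribute at most $C_\nu L^2\mu^2rD$. By Cauchy–Schwarz, the time averages of $\mathbb Ee_t^2$ and $\mathbb E[e_t^2\|\mathbf Z_t\|^2]$ are at most $\delta^2$ and $\sqrt{C_2}\,rd\,\delta^2$. These terms contribute at most $2\delta^2/(\mu^2r)$. ∎

### A.3 A Family of Hard Objectives

Let $\Phi(X)=X(I+X^\top X)^{-1}$. For $\beta>0$ and $\|Q\|_{\rm op}\le1$, define the bounded odd function

$$\varphi_{Q,\beta}(X)=\beta^2\langle Q,\Phi(X/\beta)\rangle.$$

**Lemma A.2.** *Let $s$ be the smaller dimension of the matrices.*

*(i) The gradient of $\varphi_{Q,\beta}$ is 2-Lipschitz, and $\nabla\varphi_{Q,\beta}(0)=\beta Q$.*

*(ii) If $Y-Y'$ has rank at most $r$, then $\Phi(Y)-\Phi(Y')$ has rank at most $2\min\{r,s\}$ and operator norm at most one.*

*(iii) For every vector $v$, $\|\nabla\varphi_{Q,\beta}(X)v\|^2\le\beta^4v^\top(\beta^2I+X^\top X)^{-1}v$.*

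*Proof.* By scaling, assume $\beta=1$. Put

$$\widetilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad M(X)=(\widetilde X-\mathrm iI)^{-1}=(\widetilde X+\mathrm iI)(\widetilde X^2+I)^{-1}.$$

The matrix $M$ is complex symmetric, has operator norm at most one, and has upper right block $\Phi(X)$. Thus $\varphi=\frac12\operatorname{tr}(\widetilde QM)$. Its first two derivatives in direction $H$ are

$$-\tfrac12\operatorname{tr}(\widetilde QM\widetilde HM)\qquad\text{and}\qquad\operatorname{tr}(\widetilde QM\widetilde HM\widetilde HM).$$

The second has modulus at most $\|\widetilde H\|^2=2\|H\|^2$. Since $\Phi(X)=X+O(\|X\|^3)$, this proves (i).

For (ii), the matrix $M(Y)-M(Y')=M(Y)(\widetilde Y'-\widetilde Y)M(Y')$ has rank at most $2r$. Also $\|\Phi\|_{\rm op}\le1/2$ everywhere.

For (iii), take $H=xv^\top$, and put $\hat x=(x,0)$ and $\hat v=(0,v)$. The first derivative equals $-\hat x^\top M\widetilde QM\hat v$, which has modulus at most $\|x\|\|M\hat v\|$. Finally, $\|M\hat v\|^2=v^\top(I+X^\top X)^{-1}v$. ∎

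Both lower bounds use objectives of the form

$$f(\mathbf X)=\frac L4\|\mathbf X\|^2+h(\mathbf X),\qquad h(\mathbf X)=\frac L8\sum_J\varphi_{Q_J,\beta_J}(X_J),\tag{6}$$

where the $X_J$ are disjoint submatrices of the blocks. By (i), $h$ is $L/4$-smooth, so the Hessian of $f$ lies between $\frac L4I$ and $\frac{3L}4I$. Put $\mathbf G=\nabla f(0)$ and $a=\|\mathbf G\|$. Then

$$a^2=\frac{L^2}{64}\sum_J\beta_J^2\|Q_J\|^2,\qquad f(0)-\inf f\le\frac{2a^2}L.\tag{7}$$

### A.4 Sharpness at a Fixed Radius

*Proof of Thm. 4.6.* Let $\theta=1/18$ and $a_J^2=\beta_J^2\|Q_J\|^2$.

**Choice of tiles.** If $s_k\le\max\{r,2\}$, divide block $k$ into $1\times1$ tiles with $Q_J=1$ and $\beta_J^2=\theta\mu^2r$.

Otherwise, let $p=\lfloor s_k/3\rfloor\ge s_k/5$. Place in the block a grid of $\lfloor m_k/(3p)\rfloor\lfloor n_k/p\rfloor\ge d_k/(12p^2)$ tiles of shape $3p\times p$. Give each $Q_J$ orthonormal columns, and set $\beta_J^2=\theta\mu^2p^2$.

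In either case, block $k$ contributes at least $\theta\mu^2d_k\max\{r,s_k\}/60$ to $\sum_Ja_J^2$. Therefore

$$a^2\ge\theta L^2\mu^2rD/3840.\tag{8}$$

**A single tile.** Fix any $\mathbf X$, abbreviate $\varphi=\varphi_{Q_J,\beta_J}$, and let

$$S_J=\frac{\varphi(X_J+\mu Z_J)-\varphi(X_J-\mu Z_J)}{2\mu}.$$

We claim that

$$\mathbb ES_J^2\le\theta ra_J^2,\qquad\mathbb E[S_J^2\|\mathbf Z\|^2]\le6\theta r^2d\,a_J^2.\tag{9}$$

For a $1\times1$ tile, this follows from $|S_J|\le\beta_J^2/(2\mu)$.

For a $3p\times p$ tile, condition on $\mathbf V$. Let $(u,v)$ be an atom restricted to the tile, and put $Y_\pm=X_J\pm\mu Z_J$. Then

$$\nabla_uS_J=\tfrac12(\nabla\varphi(Y_+)+\nabla\varphi(Y_-))v.$$

This vanishes if $v=0$. Otherwise, let $\bar v=v/\|v\|$. Every positive definite $A$ satisfies $1/(\bar v^\top A^{-1}\bar v)=\min\{z^\top Az:\langle z,\bar v\rangle=1\}$. For $Y=Y_\pm$, Lemma A.2(iii) thus gives

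$$\|\nabla\varphi(Y)v\|^2\le\frac{\beta_J^4\|v\|^2}{\operatorname{dist}(Y\bar v,\,Y(v^\perp))^2}.$$

The subspace $Y(v^\perp)$ has dimension at most $p-1$ and does not depend on $u$. Given the other atoms, $Y\bar v$ is a fixed vector plus $\pm\mu\|v\|u$. The denominator therefore stochastically dominates $\mu^2\|v\|^2\chi^2_{2p+1}$. Since $\mathbb E[1/\chi^2_{2p+1}]=1/(2p-1)\le1/p$, summing over the $r$ atoms gives

$$\mathbb E_{\mathbf U}\|\nabla_{\mathbf U}S_J\|^2\le\frac{r\beta_J^4}{\mu^2p}=\theta ra_J^2.$$

As $S_J$ is odd in $\mathbf U$, the Poincaré inequality proves the first part of (9).

For the second part, let $\xi=\langle\mathbf H,\mathbf U\rangle$ with $\|\mathbf H\|=1$. Gaussian integration by parts gives

$$\mathbb E_{\mathbf U}[S_J^2\xi^2]=\mathbb E_{\mathbf U}[S_J^2+2S_J\xi\,\partial_{\mathbf H}S_J]\le\mathbb E_{\mathbf U}[S_J^2+\tfrac12S_J^2\xi^2+2(\partial_{\mathbf H}S_J)^2].$$

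Hence $\mathbb E_{\mathbf U}[S_J^2\xi^2]\le6\theta ra_J^2$. Given $\mathbf V$, each entry of $\mathbf Z$ is a multiple of such a $\xi$. Summing over entries and using $\mathbb E\|\mathbf Z\|^2=rd$ completes (9).

**Cross-tile terms.** Two distinct tiles lie in different blocks, have disjoint rows, or have disjoint columns. Negating the appropriate rows of one factor negates one $S_J$, fixes the other, and preserves $\|\mathbf Z\|$. All cross terms therefore vanish. The central difference $S=\frac L8\sum_JS_J$ of $h$ satisfies, uniformly in $\mathbf X$,

$$\mathbb ES^2\le\theta ra^2,\qquad\mathbb E[S^2\|\mathbf Z\|^2]\le6\theta r^2d\,a^2.$$

**The iterates.** Put $\mathbf y_t=L\boldsymbol\Delta_t/2$ and $\epsilon=L\eta/2\le1/(8C_2d)$. Central differences are exact on quadratics, so

$$\mathbf y_{t+1}=\mathbf y_t-\epsilon(\langle\mathbf y_t,\mathbf Z_t\rangle+S)\mathbf Z_t/r.$$

By (4), $\|\mathbb E_t[S\mathbf Z_t/r]\|^2\le\theta a^2$. Using (4) again and $C_2\ge3$,

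$$\begin{aligned}\mathbb E_t\|\mathbf y_{t+1}\|^2&\le(1-\epsilon)\|\mathbf y_t\|^2+\epsilon\theta a^2+\epsilon^2(2C_2d\|\mathbf y_t\|^2+12\theta da^2)\\&\le(1-\tfrac34\epsilon)\|\mathbf y_t\|^2+\tfrac32\epsilon\theta a^2.\end{aligned}$$

Induction from $\mathbf y_0=0$ gives $\mathbb E\|\mathbf y_t\|^2\le2\theta a^2=a^2/9$. Since $\|\nabla f(\boldsymbol\Delta_t)-\mathbf G\|\le\frac32\|\mathbf y_t\|$, Minkowski's inequality gives $\mathbb E\|\nabla f(\boldsymbol\Delta_t)\|^2\ge a^2/4$. Now apply (8). ∎

### A.5 Lower Bound for All Rank-$r$ Methods

*Proof of Thm. 4.7.* Use (6) with one tile for each whole block. The *reference run* is the run of the method on $\frac L4\|\mathbf X\|^2$ without errors. Let $\mathbf Y_t,\mathbf Y_t'$ be its queries and $\widehat{\boldsymbol\Delta}$ its output. Put $\varepsilon_t=h(\mathbf Y_t)-h(\mathbf Y_t')$. With errors $e_t=-\varepsilon_t$, the run on $f$ coincides with the reference run.

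**The reference output has a large gradient.** Negating all $Q_k$ negates $\mathbf G$ and leaves every $|\varepsilon_t|$ unchanged. For one of the two signs, $\langle\widehat{\boldsymbol\Delta},\mathbf G\rangle\ge0$ with probability at least $1/2$. On that event, with $\mathbf y=L\widehat{\boldsymbol\Delta}/2$,

$$\|\nabla f(\widehat{\boldsymbol\Delta})\|\ge\|\mathbf y+\mathbf G\|-\tfrac12\|\mathbf y\|\ge\sqrt{\|\mathbf y\|^2+a^2}-\tfrac12\|\mathbf y\|\ge\tfrac{\sqrt3}2a.\tag{10}$$

It remains to choose $h$ so that $a$ is large and the $\varepsilon_t$ are small.

**Random orientations.** Let $\ell_k=\max\{m_k,n_k\}$. Let $Q_k$ be the polar factor of a standard Gaussian $m_k\times n_k$ matrix $W_k$, independently over $k$. Then $\|Q_k\|_{\rm op}=1$ and $\|Q_k\|^2=s_k$.

By rotation invariance, the $s_k\times s_k$ positive factor of $W_k$ is independent of $Q_k$ and has mean $c_kI$. Thus $\mathbb E[W_k\mid Q_k]=c_kQ_k$. A uniformly chosen singular value of $W_k$ has mean $c_k$, second moment $\ell_k$, and fourth moment $\ell_k(\ell_k+s_k+1)\le3\ell_k^2$. Hölder's inequality gives $c_k^2\ge\ell_k/3$.

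Choose $\beta_k^2=b\kappa_k\ell_k$ for some $b>0$. By (7), $a^2=L^2bD/64$. Condition on the reference run, which is independent of the $Q_k$. Lemma A.2(ii) gives

$$\varepsilon_t=\frac L8\sum_k\beta_k^2\langle Q_k,H_k\rangle,\qquad\|H_k\|^2\le2\min\{r,s_k\}=\frac{2s_k}{\kappa_k},$$

with fixed matrices $H_k$. Hence $\varepsilon_t$ is a conditional expectation of a centered Gaussian variable whose variance is at most

$$\rho^2:=\frac{L^2}{64}\sum_k\beta_k^4\,\frac3{\ell_k}\,\frac{2s_k}{\kappa_k}=\frac{6L^2b^2D}{64}=\frac{384\,a^4}{L^2D}.$$

Jensen's inequality, applied to the fourth power and to the exponential, yields

$$\mathbb E\varepsilon_t^4\le3\rho^4,\qquad\Pr(|\varepsilon_t|>\delta)\le2e^{-\delta^2/(2\rho^2)}.\tag{11}$$

**Part (a).** Choose $b$ so that $a^2=\frac L{30}\min\{F_0,\delta\sqrt D\}$. The initial gap is at most $F_0$ by (7), and $\rho^2\le\delta^2/2$. By (11), some fixed choice of the $Q_k$ satisfies $\frac1T\sum_t\mathbb E\varepsilon_t^4\le\frac34\delta^4$. Choose its sign as in (10) and set $e_t=-\varepsilon_t$. This proves (a).

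**Part (b).** First choose $a^2=\frac L{30}\min\{F_0,\delta\sqrt{D/\log(12T)}\}$, so that $\rho^2\le\delta^2/(2\log(12T))$. By (11), some fixed choice of the $Q_k$ has $\Pr(\max_t|\varepsilon_t|>\delta)\le1/6$. Let the error cancel the difference of $h$ whenever that difference has modulus at most $\delta$, and let it be zero otherwise. The actual and reference runs then agree with probability at least $5/6$. So (10) holds for the actual output with probability at least $1/3$.

For the term $\kappa$, keep only one tile in (6), namely a block with $\kappa_k=\kappa$, and take any polar factor $Q_k$. Lemma A.2(ii) gives the deterministic bound

$$|\varepsilon_t|\le\frac L4\beta_k^2\min\{r,s_k\}=\frac{16a^2}{L\kappa}.$$

With $a^2=\frac L{30}\min\{F_0,\delta\kappa\}$, every difference can be canceled and (10) applies. Taking the stronger of the two instances proves (b). ∎

**Fixed error functions.** Against [1, Alg. 1] started at zero, part (b) holds with the fixed evaluation error $-h(\mathbf Y)\mathbf 1\{|h(\mathbf Y)|\le\delta/2\}$. Indeed, the reference run stays at zero, and $\varepsilon_t=2h(\mu\mathbf Z_t)$ because $h$ is odd.

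### A.6 Lazy Updates and Clipping

*Proof of Prop. 4.8.* Condition on the history before an interval of $\tau$ steps. Let $\mathbf X$ be its first iterate, $x=\|\nabla f(\mathbf X)\|$, and $\epsilon=L\eta\tau d$. Each pair $(\mathbf Z_t,\mathcal B_t)$ in the interval has the same marginal law as under fresh sampling. Decompose $g_t=z_t+\xi_t+\zeta_t+\pi_t$, where

$$z_t=\langle\nabla f(\mathbf X),\mathbf Z_t\rangle,\qquad\xi_t=\langle\nabla\mathcal L(\mathbf X;\mathcal B_t)-\nabla f(\mathbf X),\mathbf Z_t\rangle,$$

and $\zeta_t$ is as in Sec. A.2 with base point $\mathbf X$. Smoothness gives $|\pi_t|\le L\|\boldsymbol\Delta_t-\mathbf X\|\|\mathbf Z_t\|$. Lemma A.1 gives $\mathbb E\zeta_t^2\lesssim r\mathcal E$ and $\mathbb E[\zeta_t^2\|\mathbf Z_t\|^2]\lesssim r^2d\,\mathcal E$.

**Drift.** Let $\bar g_t$ be the clipped scalar, and put $M=\max_t\mathbb E[\bar g_t^2\|\mathbf Z_t\|^2]/(r^2d)\le\lambda^2$. Up to and including the end of the interval, $\mathbb E\|\boldsymbol\Delta_t-\mathbf X\|^2\le\eta^2\tau^2dM$. Given $\mathbf V$ and the past, each entry of $\mathbf Z_t$ is $\mathcal N(0,r)$. Therefore

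$$\mathbb E\pi_t^2\le\epsilon^2rM,\qquad\mathbb E[\pi_t^2\|\mathbf Z_t\|^2]\le3\epsilon^2r^2dM.$$

From $|\bar g_t|\le|g_t|$ and (4), $M\lesssim x^2+\sigma^2+\mathcal E+\epsilon^2M$. For small $c$, this and $M\le\lambda^2$ give

$$M\lesssim\min\{x,\lambda\}^2+\sigma^2+\mathcal E.\tag{12}$$

**Descent.** For $0\le u\le C/2$ and real $\xi$,

$$\operatorname{clip}(u+\xi)\ge u+\xi-(\xi-C/2)_+\ge u+\xi-\xi^2/(2C).$$

Clipping is odd, monotone, and 1-Lipschitz. Given $\mathbf Z_t$, the variable $\xi_t$ has mean zero. Write $q_t$ for its conditional variance. Taking $u=\min\{|z_t|,C/2\}$ yields

$$\mathbb E[z_t\bar g_t]\ge\mathbb E[|z_t|\min\{|z_t|,C/2\}]-\mathbb E\Big[|z_t|\Big(\frac{q_t}{2C}+|\zeta_t|+|\pi_t|\Big)\Big].$$

The fourth moment of a Gaussian or Rademacher sum is at most three times its squared variance. Conditioning on $\mathbf V$ and applying Minkowski's inequality thus gives $\mathbb E\langle\mathbf H,\mathbf Z_t\rangle^4\le9r^2\|\mathbf H\|^4$ for fixed $\mathbf H$. It follows that $(\mathbb Eq_t^2)^{1/2}\le3r\sigma^2$. The Paley–Zygmund inequality also gives $\Pr(z_t^2\ge rx^2/2)\ge1/36$. By Cauchy–Schwarz, for an absolute $c_1>0$,

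$$\mathbb E[z_t\bar g_t]/r\ge2c_1\psi(x)-O\big(x(\sqrt{\mathcal E}+\epsilon\sqrt M)\big).$$

For small $c$, (12) bounds the right side below by $c_1\psi(x)-xb$, where $0\le b\lesssim\sqrt{\mathcal E}+\epsilon\sigma$. The hypotheses give $\sigma\le\lambda$ and, for small $c$, $b\le c_1\lambda/2$. Considering $x\le\lambda$ and $x>\lambda$ separately shows that $xb\le c_1\psi(x)/2+b^2/(2c_1)$.

Let $\mathbf X^+$ be the iterate at the end of the interval. Smoothness and (12) now give, for small $c$,

$$\begin{aligned}\mathbb Ef(\mathbf X^+)&\le f(\mathbf X)-\frac\eta r\sum_t\mathbb E[z_t\bar g_t]+\frac{\eta\tau\epsilon M}2\\&\le f(\mathbf X)-\eta\tau\Big(\frac{c_1}4\psi(x)-O(\mathcal E+\epsilon\sigma^2)\Big).\end{aligned}$$

Taking total expectations and summing over the $N$ intervals completes the proof. ∎
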